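# On the Sampling Rates at Which a Flow Admits a One-to-One Linear Immersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a flow has a continuous one-to-one immersion into a finite dimensional linear system whenever its sampled system has one. It need not, even for smooth dissipative flows sampled arbitrarily fast. For flows on $\mathbb R^n$, $n\ge2$, whose trajectories are each forward or backward precompact, we show that such immersions at $n-1$ rationally independent sampling rates yield one for the flow. This number is optimal, and we determine all possible sets of rates at which such immersions exist. Without precompactness, $n$ independent rates suffice if one of the immersions is proper.

## 1. Introduction

A one-to-one linear immersion represents a nonlinear system exactly inside a finite dimensional linear one. Liu et al. (2023, 2025) showed that a flow with precompact trajectories on a path connected space has no continuous immersion of this kind if it has more than one, but countably many, limit sets. Ristich et al. (2026) proved that the same obstruction is present in discrete time. Discrete-time models usually come from sampling a flow, so it is natural to ask whether *all* obstructions agree. If the sampled system has a one-to-one linear immersion, must the flow have one?

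We show that the answer is no, and we determine how badly it can fail. Consider flows on $\mathbb R^n$, $n\geq 2$, whose trajectories are each forward or backward precompact, as in Ristich et al. (2026). Either the flow has a one-to-one linear immersion, or the rates at which the sampled system has one span a rational vector space of dimension at most $n-2$. Every set of rates that obeys this bound and is closed under positive rational multiples occurs. The sufficiency of several independent rates extends to separable metric spaces, and it needs no condition on trajectories if one immersion is proper. We also give a smooth flow on $\mathbb R^5$, with a compact global attractor, for which one fixed linear differential equation is an exact model at every sampling period $2^{-l}$. The flow itself has no one-to-one linear immersion in any dimension.

The closest earlier work is that of Kvalheim and Arathoon (2023). They characterize linearizable flows on compact sets and on basins of compact attractors, using asymptotic phase, torus actions, and the embedding theorem of Mostow (1957). Section 3.2 adapts their description to sampled systems. Zeng et al. (2022) give a Nyquist-type condition for identifying a flow from samples when suitable Koopman invariant subspaces are assumed to exist. Our question concerns existence, and we are not aware of earlier work on it. In local linearization theory, one passes from a time-one map to the flow by averaging (Sternberg, 1957; Hartman, 1964). That average need not be one-to-one globally, so we use all the Fourier coefficients of the same integrand.

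*Notations:* We write $\operatorname{cl}S$ for the closure of $S$ and $\mathbb T=\mathbb R/\mathbb Z$. Real numbers are *rationally independent* if they are linearly independent over $\mathbb Q$. The *rank* of a subset of $\mathbb R$ is the dimension of its span over $\mathbb Q$. A map is *proper* if preimages of compact sets are compact.

## 2. Preliminaries

### 2.1 Sampled Dynamical Systems

Throughout, $(\varphi_t)_{t\in\mathbb R}$ is a continuous flow on a separable metric space $\mathcal X$. Sampling it at rate $\sigma>0$ gives the system
$$x_{k+1}=f_\sigma(x_k),\qquad f_\sigma:=\varphi_{1/\sigma}.$$
We do not assume that $\mathcal X$ is connected.

### 2.2 Definitions

**Definition 1 (Linear immersion).** Let $F$ be a continuous map from $\mathcal X$ to a finite dimensional vector space. It is a *linear immersion of the flow* if $F\circ\varphi_t=e^{tB}F$ for some linear map $B$ and all $t$. It is a *linear immersion at rate $\sigma$* if $F\circ f_\sigma=AF$ for some linear map $A$. We denote by $\mathcal R$ the set of rates at which a one-to-one linear immersion exists.

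If the flow has a one-to-one linear immersion, then $\mathcal R=(0,\infty)$.

**Lemma 2.** *The set $\mathcal R$ is closed under multiplication by positive rationals.*

*Proof.* Let $F$ be a one-to-one linear immersion at rate $\sigma$, and let $k\ge1$ be an integer. Then $F$ is also one at rate $\sigma/k$, and $(F,F\circ f_{k\sigma},\dots,F\circ f_{k\sigma}^{k-1})$ is one at rate $k\sigma$. ∎

**Definition 3 (Precompact).** The trajectory of $x$ is *forward precompact* if $\{\varphi_tx: t\ge0\}$ has compact closure, and *backward precompact* if $\{\varphi_tx:t\le0\}$ does. We denote by $L$ the set of points for which both hold. We will often use the condition

- **(P)** every trajectory is forward precompact or backward precompact.

Condition (P) is equivalent to condition (T2) of Ristich et al. (2026) for any one of the maps $f_\sigma$.

**Definition 4 (Frequency module).** Let $x\in L$ and let $K_x$ be the closure of its trajectory. The *frequency module* $\Lambda(x)$ is the group of all $\nu\in\mathbb R$ for which some nonzero continuous $h:K_x\to\mathbb C$ satisfies $h\circ\varphi_t=e^{2\pi i\nu t}h$. We set
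$$\mathcal M=\{\Lambda(x):x\in L\},\qquad \mathcal M_\sigma=\{\Lambda+\sigma\mathbb Z:\Lambda\in\mathcal M\}.$$

We now fix notation attached to a linear immersion $F$ at rate $\sigma$. Complexify the target and replace it by the span of $F(\mathcal X)$. Then $A$ is invertible, because $f_\sigma$ is onto. Write $A=e^{B/\sigma}$, and choose coordinates $\mathbb C^N$ in which $B$ is in Jordan form.

Let $E^s,E^c,E^u$ be the stable, center, and unstable subspaces of $B$, and let $E^0\subseteq E^c$ be spanned by the eigenvectors in $E^c$. The space $E^0$ is a coordinate subspace, and $B$ acts on it diagonally with entries $2\pi i\alpha_j$, $j\in J$. A vector has a bounded forward orbit if it lies in $E^s\oplus E^0$. Otherwise its forward orbit tends to infinity. The same holds backward with $E^u\oplus E^0$. As $A$ is unitary on $E^0$, we can fix integers $n_k\to\infty$ such that $A^{n_k}\to I$ on $E^0$.

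The function $u(x,t)=e^{-tB}F(\varphi_tx)$ has period $1/\sigma$ in $t$, and
$$u(\varphi_sx,t)=e^{sB}u(x,t+s).\tag{1}$$
Its Fourier coefficients
$$F_m(x)=\sigma\int_0^{1/\sigma}e^{-2\pi im\sigma t}u(x,t)\,dt,\qquad m\in\mathbb Z,$$
therefore satisfy
$$F_m(\varphi_sx)=e^{2\pi im\sigma s}e^{sB}F_m(x).\tag{2}$$
Each $F_m$ is thus a linear immersion of the flow, and together they determine $F=u(\cdot,0)$. We write $F_{m,j}$ for the $j$-th coordinate of $F_m$.

Finally, let $\mathcal X_F$ be the set of $x$ such that $u(x,t)\in E^0$ for all $t$. Equivalently, $F$ is bounded on the full trajectory of $x$. This set is closed and invariant, and it contains $L$.

**Lemma 5.** *If $F$ is proper, then $\mathcal X_F=L$. If $F$ is one-to-one and (P) holds, then $\mathcal X_F=L=F^{-1}(E^0)$.*

*Proof.* The first claim is immediate. For the second, it suffices to show that $F(x)\in E^0$ implies $x\in L$. By symmetry, assume that the trajectory of $x$ is forward precompact. A subsequence of $f_\sigma^{n_k}(x)$ converges to a point $y$ of the $\omega$-limit set of $x$ under the flow. We have $F(y)=\lim A^{n_k}F(x)=F(x)$, so $x=y$. Thus $x$ lies in a compact invariant set. ∎

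**Lemma 6.** *Let $F$ be a one-to-one linear immersion at rate $\sigma$, and let $x\in L$. Then $\Lambda(x)$ is generated by the numbers $\alpha_j+m\sigma$ with $F_{m,j}(x)\ne0$. The flow on $K_x$ is conjugate to a minimal linear flow on a torus of dimension $\operatorname{rank}\Lambda(x)$. Moreover, $\mathcal M_\sigma$ is finite. If the flow has a one-to-one linear immersion, then $\mathcal M$ is finite.*

*Proof.* Let $\Lambda'$ be the group generated by the stated numbers. It lies in the group generated by $\sigma$ and the $\alpha_j$, so it has a finite basis $\nu_1,\dots,\nu_r$.

By (2), each $F_{m,j}$ has constant modulus on $K_x$ and evolves with frequency $\alpha_j+m\sigma$. Products of integer powers of the functions $F_{m,j}/F_{m,j}(x)$, taken over the nonzero ones, give a continuous map $h$ on $K_x$ with
$$h(\varphi_tx)=(e^{2\pi i\nu_1t},\dots,e^{2\pi i\nu_rt}).$$
By Kronecker's theorem, $h$ maps $K_x$ onto the $r$-torus. Each $F_{m,j}$ is a constant times a monomial in $h$ on the trajectory of $x$, and hence on $K_x$. So $h$ determines $F$ on $K_x$, and it is a conjugacy. Expanding in Fourier series on the torus gives $\Lambda(x)=\Lambda'$.

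It follows that $\Lambda(x)+\sigma\mathbb Z$ is generated by $\sigma$ and a subset of the $\alpha_j$, so $\mathcal M_\sigma$ is finite. If $F$ is an immersion of the flow, take $B$ to be its generator. Then $F_m=0$ for $m\neq0$, and $\Lambda(x)$ itself is generated by a subset of the $\alpha_j$. ∎

## 3. Main theorems

**Theorem 7.** *Let $d\ge0$, and suppose that*

- **(S1)** *there are one-to-one linear immersions $F^0,\dots,F^d$ at rationally independent rates $\sigma_0,\dots,\sigma_d$;*
- **(S2)** *condition (P) holds, or $F^0$ is proper;*
- **(S3)** *every compact minimal set of the flow has dimension at most $d$.*

*Then the flow has a one-to-one linear immersion. It can be chosen proper if $F^0$ is proper.*

The immersions in (S1) may have different dimensions, and no relation between them is required.

**Remark 8.** Condition (S2) cannot be dropped, even when infinitely many independent rates are available (Example 24). The number $d+1$ cannot be lowered, as the flows constructed for Theorem 12 show.

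By Lemma 6, the minimal sets in (S3) are tori. Their dimension is at most $2N$ if $F^0$ takes values in $\mathbb C^N$, and at most $n-1$ if $\mathcal X=\mathbb R^n$. This gives the following.

**Corollary 9.** *(a) If (P) holds and the flow has no one-to-one linear immersion, then $\mathcal R$ has finite rank. In particular, it is countable.*

*(b) If a flow on $\mathbb R^n$ has one-to-one linear immersions at $n$ rationally independent rates, one of which is proper, then it has a proper one-to-one linear immersion.*

The next theorem identifies what sampling can hide. Infinitely many frequency modules may become finitely many when they are read modulo the sampling rate.

**Theorem 10.** *Suppose that $\mathcal X$ is locally compact, (P) holds, and $\mathcal R\ne\emptyset$. Then $\sigma\in\mathcal R$ if and only if $\mathcal M_\sigma$ is finite. The flow has a one-to-one linear immersion if and only if $\mathcal M$ is finite.*

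**Corollary 11.** *Under the hypotheses of Theorem 10, a flow with finitely many compact minimal sets has a one-to-one linear immersion.*

On Euclidean space, we can describe the possible sets $\mathcal R$ completely.

**Theorem 12.** *Let $n\ge2$.*

*(a) If a flow on $\mathbb R^n$ satisfies (P) and $\mathcal R$ contains $n-1$ rationally independent rates, then the flow has a one-to-one linear immersion.*

*(b) A set $S\subseteq(0,\infty)$ equals $\mathcal R$ for some flow on $\mathbb R^n$ satisfying (P) if and only if either $S=(0,\infty)$, or $S$ has rank at most $n-2$ and is closed under multiplication by positive rationals.*

*In (b), all trajectories can be taken forward precompact. For $n\le3$ the flow can be generated by a $C^\infty$ vector field. For $n\ge4$ it can be generated by a globally Lipschitz vector field with a compact global attractor.*

Thus one rate settles the question for planar flows satisfying (P), and each further dimension requires exactly one more rate.

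### 3.1 Proof of Theorem 7

We first show that a single rate suffices to separate all points outside $\mathcal X_F$. The main difficulty comes from Jordan blocks with imaginary eigenvalues.

**Lemma 13.** *Let $F$ be a one-to-one linear immersion at rate $\sigma$. There are linear immersions $G$ and $Q$ of the flow such that*

*(a) $G$ vanishes exactly on $\mathcal X_F$ and is one-to-one on $\mathcal X\setminus\mathcal X_F$;*

*(b) for $x\in\mathcal X_F$, the value $Q(x)$ determines $\sum_m\|F_m(x)\|^2$;*

*(c) if $F$ is proper, then so is $(G,Q)$.*

*Proof.* The map $\hat F=(1,F/(1+\|F\|))$ is bounded, continuous, and one-to-one. Write $u=u^s+u^c+u^u$ according to the spectral subspaces.

*The hyperbolic parts.* For $0\ne v\in E^s$, let $T(v)$ be the time at which $e^{tB}v$ crosses the unit level set of a fixed quadratic Lyapunov function. Put $r^s(v)=e^{T(v)}$ and $r^s(0)=0$. Then $r^s$ is continuous and proper, and $r^s(e^{tB}v)=e^{-t}r^s(v)$. By (1), the function
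$$\rho^s(x)=\sigma\int_0^{1/\sigma}r^s(u^s(x,t))\,dt$$
satisfies $\rho^s\circ\varphi_t=e^{-t}\rho^s$. It vanishes exactly where $u^s(x,\cdot)\equiv0$. Define
$$G^s(x)=\rho^s(x)\,\hat F(\varphi_{\log\rho^s(x)}x),\tag{3}$$
with $G^s(x)=0$ when $\rho^s(x)=0$. This map is continuous because $\hat F$ is bounded, and $G^s\circ\varphi_t=e^{-t}G^s$. When $\rho^s(x)>0$, the value $G^s(x)$ determines $x$. Reversing time gives $r^u$, $\rho^u$, and $G^u$.

*The center part.* Set
$$q_x(s)=\sigma\int_0^{1/\sigma}\|e^{sB}u^c(x,t)\|^2\,dt.$$
Since $B$ is in Jordan form, $q_x$ is a real polynomial of degree at most $2N$, with coefficients continuous in $x$. By (1), $q_{\varphi_ax}(s)=q_x(s+a)$. Translation is a linear flow on polynomials of bounded degree, so $Q(x):=q_x$ is a linear immersion of the flow.

If $u^c(x,t)\in E^0$ for all $t$, then $q_x$ is constant. Otherwise the integrand tends to infinity as $s\to\infty$ for an interval of values of $t$, and $q_x$ is nonconstant by Fatou's lemma. Hence $x\in\mathcal X_F$ exactly when $\rho^s(x)=\rho^u(x)=0$ and $q_x$ is constant. In that case Parseval's identity gives $q_x=\sum_m\|F_m(x)\|^2$, which proves (b).

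For $1\le j\le2N$, let $p=q_x^{(j-1)}$ be the derivative of order $j-1$. Define a vector-valued polynomial of degree at most $4N$ by
$$G_j(x)(s)=\sum_t\min\{1,|p'(t)|\}\,\frac{p(s)^2}{s-t}\,\hat F(\varphi_tx),\tag{4}$$
where $t$ runs over the simple real roots of $p$. Replacing $x$ by $\varphi_ax$ shifts these roots by $-a$, so $G_j(\varphi_ax)(s)=G_j(x)(s+a)$.

To prove that $G_j$ is continuous, let $x_k\to x$, with corresponding polynomials $p_k\to p$. It suffices to prove convergence for each fixed $s$, along a further subsequence of any subsequence. We may therefore assume that all $p_k$ have the same number of simple real roots, and that each root $t_k$ converges in $[-\infty,\infty]$.

- If $|t_k|\to\infty$, its term in (4) tends to zero, because $p_k(s)$ and $\hat F$ are bounded.
- If $t_k\to t\in\mathbb R$, then $p(t)=0$. The polynomials $p_k(s)/(s-t_k)$ converge to $p(s)/(s-t)$. So the term converges to the same expression for $(x,t)$, which is zero unless $t$ is a simple root.

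Each simple real root of $p$ is the limit of exactly one sequence of roots $t_k$. Hence $G_j(x_k)\to G_j(x)$.

If $q_x$ has degree less than $j$, then $p$ is constant and $G_j(x)=0$. If $q_x$ has degree $j$, then $p(s)=c(s-t)$ with $c\neq0$, and
$$G_j(x)(s)=\min\{1,|c|\}\,c^2(s-t)\,\hat F(\varphi_tx).$$
The first coordinate determines $t$ and the scalar factor. The remaining coordinates then determine $\varphi_tx$, and hence $x$.

Put $G=(G^s,G^u,G_1,\dots,G_{2N})$. The degree of a nonconstant $q_x$ is the largest $j$ with $G_j(x)\ne0$. So $G$ vanishes exactly on $\mathcal X_F$, and every nonzero value of $G$ determines $x$. This proves (a).

*Properness.* Suppose that $\rho^s(x)+\rho^u(x)+q_x(0)\le C$. Then $r^s(u^s)+r^u(u^u)+\|u^c\|^2\le C$ at $(x,t)$ for some $t\in[0,1/\sigma]$. So $F(\varphi_tx)$ lies in a compact set $D$ that depends only on $C$. If $F$ is proper, then $x$ lies in the compact set $\varphi_{[-1/\sigma,0]}(F^{-1}(D))$. This proves (c). ∎

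The next lemma recovers a group, up to finitely many choices, from its sums with the groups $\sigma_l\mathbb Z$.

**Lemma 14.** *Let $\sigma_0,\dots,\sigma_d$ be rationally independent, and let $M_0,\dots,M_d$ be subgroups of $\mathbb R$. At most $2^d$ subgroups $\Lambda$ of rank at most $d$ satisfy $\Lambda+\sigma_l\mathbb Z=M_l$ for all $l$.*

*Proof.* Let $K=\bigcap_lM_l$. Every solution satisfies $\Lambda\subseteq K\subseteq\Lambda+\sigma_l\mathbb Z$, and so
$$K=\Lambda+(K\cap\sigma_l\mathbb Z)\quad\text{for all }l.$$
We may assume that some solution differs from $K$. Then $K\cap\sigma_l\mathbb Z=m_l\sigma_l\mathbb Z$ with $m_l\ge1$ for every $l$, so $K$ has rank at least $d+1$.

Now let $\Lambda$ be any solution. The group $K/\Lambda$ is infinite and is generated by each one of the elements $m_l\sigma_l$. Hence $K$ has rank exactly $d+1$, and $\Lambda$ is the kernel of a homomorphism $\ell:K\to\mathbb Z$ with $\ell(m_l\sigma_l)=\pm1$. The $m_l\sigma_l$ span $K$ over $\mathbb Q$, so these $d+1$ signs determine $\ell$. Finally, $\ell$ and $-\ell$ have the same kernel. ∎

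**Proof of Theorem 7.** By Lemma 6 and (S3), every $\Lambda\in\mathcal M$ has rank at most $d$, and each $\mathcal M_{\sigma_l}$ is finite. By Lemma 14, $\mathcal M$ is finite.

For each $\Lambda\in\mathcal M$, choose $l=l(\Lambda)$ with $\Lambda\cap\sigma_l\mathbb Z=\{0\}$. This is possible because of the rank bound. Let $\alpha_j^l$ be the frequencies attached to $F^l$. For each $j$, at most one integer $m$ satisfies $\alpha^l_j+m\sigma_l\in\Lambda$. By Lemma 6, there is therefore an $m_0$ such that
$$F^l_m(x)=0\quad\text{whenever }x\in L,\ l=l(\Lambda(x)),\ |m|>m_0.\tag{5}$$

Let $G$ be given by Lemma 13 for $F^0$, and let $Q^l$ be given by that lemma for $F^l$. The map
$$\Psi=\big(G,\ Q^0,\dots,Q^d,\ (F^l_m)_{0\le l\le d,\ |m|\le m_0}\big)$$
is a linear immersion of the flow. It is proper if $F^0$ is.

Suppose that $\Psi(x)=\Psi(y)$. By (S2) and Lemma 5, $\mathcal X_{F^0}=L$. If either point lies outside $L$, then Lemma 13(a) gives $x=y$. Otherwise, take $l=l(\Lambda(x))$. Lemma 13(b) and (5) give
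$$\sum_m\|F^l_m(y)\|^2=\sum_{|m|\le m_0}\|F^l_m(x)\|^2=\sum_{|m|\le m_0}\|F^l_m(y)\|^2.$$
Hence $F_m^l(y)=0$ for $|m|>m_0$, and $F^l_m(x)=F^l_m(y)$ for every $m$. Thus $F^l(x)=F^l(y)$, and $x=y$. ∎

### 3.2 Proof of Theorem 10

The following structure is modeled on Theorem 3 of Kvalheim and Arathoon (2023). Here $L$ need not be compact or attracting.

**Definition 15 (Toral core).** The flow has a *toral core* if $L$ is closed and finite dimensional, and

- **(C1)** there is a continuous retraction $P:\mathcal X\to L$ that commutes with the flow;
- **(C2)** for some finitely generated group $\Gamma\subset\mathbb R$, the torus $H=\operatorname{Hom}(\Gamma,\mathbb T)$ acts continuously on $L$, and $\varphi_t|_L$ is the action of $\iota(t):\nu\mapsto\nu t\bmod1$;
- **(C3)** some linear immersion $G$ of the flow vanishes exactly on $L$ and is one-to-one on $\mathcal X\setminus L$.

The subgroup $\iota(\mathbb R)$ is dense in $H$, so $K_x=Hx$ for $x\in L$.

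**Lemma 16.** *If the flow has a toral core, then both conclusions of Theorem 10 hold.*

*Proof.* The finiteness conditions are necessary by Lemma 6. For sufficiency we use the theorem of Mostow (1957). It states that a finite dimensional separable metric space, with a continuous action of a compact Lie group having finitely many orbit types, embeds equivariantly in a finite dimensional representation.

Enlarge $\Gamma$ so that it contains $\sigma$. The larger torus acts through the restriction homomorphism. Identify $\Gamma$ with the character group of $H$. The continuous eigenfunctions on $Hx$ are multiples of the characters that are trivial on the stabilizer of $x$. So this stabilizer is the annihilator $\Lambda(x)^\perp$.

The closed subgroup generated by $\iota(1/\sigma)$ is $H_\sigma=(\sigma\mathbb Z)^\perp$. The stabilizer of $x$ in $H_\sigma$ is $(\Lambda(x)+\sigma\mathbb Z)^\perp$.

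If $\mathcal M_\sigma$ is finite, Mostow's theorem gives an $H_\sigma$-equivariant embedding $h$ of $L$ in a representation. Then $(h\circ P,G)$ is a one-to-one linear immersion at rate $\sigma$. If $\mathcal M$ is finite, the same argument with $H$ gives one for the flow. ∎

**Lemma 17.** *Under the hypotheses of Theorem 10, the flow has a toral core.*

*Proof.* Let $F$ be a one-to-one linear immersion at rate $\sigma$, and write $f=f_\sigma$. Lemmas 5 and 13 show that $L$ is closed and that (C3) holds. The set $L$ is a countable union of compact sets, each embedded by $F$ in $\mathbb C^N$. By the countable sum theorem, $\dim L\le2N$.

Let $\mathcal X^+$ and $\mathcal X^-$ be the sets of points with forward and backward precompact trajectories. We claim that $\mathcal X^+=F^{-1}(E^s\oplus E^0)$. One inclusion is clear. For the other, let $F(x)\in E^s\oplus E^0$. By (P) we may assume $x\in\mathcal X^-$. Then $F(x)\in E^0$, so $x\in L\subseteq\mathcal X^+$. Thus $\mathcal X^+$ is closed, and likewise $\mathcal X^-$.

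Next we show that every $x\in\mathcal X^+$ has a compact neighborhood $K'$ in $\mathcal X^+$ with $f(K')\subseteq K'$. Let $C$ be the closure of the forward $f$-orbit of $x$, and let $K$ be a compact neighborhood of $C$ in $\mathcal X^+$. Choose a norm on $E^s\oplus E^0$ for which $\|A\|\le1$, and put
$$\delta(y)=\operatorname{dist}(F(y),F(C)).$$
Then $\delta\circ f\le\delta$, and $\delta$ vanishes only on $C$. So $\delta>\varepsilon$ on the compact set $f(K)\setminus\operatorname{int}K$, for some $\varepsilon>0$. The set $K'=\{y\in K:\delta(y)\le\varepsilon\}$ has the required properties.

Let $\pi$ be the projection of $E^s\oplus E^0$ onto $E^0$. For $y\in K'$ we have $F(f^{n_k}y)\to\pi F(y)$. Since $F$ embeds $K'$, the limit
$$P(y)=\lim_kf^{n_k}(y)=F^{-1}(\pi F(y))$$
exists and is continuous on $K'$. This defines a continuous retraction $\mathcal X^+\to L$. As a pointwise limit of iterates of $f$, it commutes with the flow. Reversing time gives such a retraction on $\mathcal X^-$. The two agree on $\mathcal X^+\cap\mathcal X^-=L$, which proves (C1).

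For (C2), let $\Gamma$ be generated by $\sigma$ and the $\alpha_j$. Let $g\in H$ act on $\mathbb C^{\mathbb Z\times J}$, with the product topology, by multiplying coordinate $(m,j)$ by $e^{2\pi i g(\alpha_j+m\sigma)}$. The map $\Phi=(F_{m,j})$ is continuous and one-to-one on $L$. By (2), it carries $\varphi_t$ to $\iota(t)$.

For $x\in L$, the set $Y=\varphi_{[0,1/\sigma]}(K'\cap L)$ is a compact, forward invariant neighborhood of $x$ in $L$. The set $\Phi(Y)$ is compact and is preserved by the dense subset $\iota([0,\infty))$ of $H$, so it is preserved by $H$. Since $\Phi$ embeds each such $Y$, the action pulls back to a continuous action on $L$. ∎

**Proof of Theorem 10.** Combine Lemmas 17 and 16. ∎

### 3.3 Proof of Theorem 12

Theorem 7 alone would require $n$ rates. The following lemma saves one.

**Lemma 18.** *Suppose that a flow on $\mathbb R^n$, $n\ge2$, has a toral core, and that some $\Lambda\in\mathcal M$ has rank at least $n-1$. Then $n=2$ and $\mathcal M$ is finite.*

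*Proof.* The orbit $Hx$ is a torus of dimension $\operatorname{rank}\Lambda(x)$. This dimension is less than $n$ by invariance of domain. Call an orbit of dimension $n-1$ a *shell*. By the Jordan–Brouwer theorem, a shell $T$ is the common boundary of its two complementary components. The bounded component $U(T)$ is invariant under the flow, so it lies in $L$. It is invariant under $H$ because $H$ is connected. Orbits of smaller dimension do not separate $\mathbb R^n$.

Fix a shell $T_0$ and a point $p\in U(T_0)$. Let $Z\subseteq L$ be the union of the sets $\operatorname{cl}U(T)$ over all shells with $p\in U(T)$. We show that $Z=L$.

*The set $Z$ is open in $L$.* It suffices to consider a point $y$ of a shell $T$ with $p\in U(T)$. Borsuk's criterion states that $p$ lies in the unbounded complementary component of a compact set exactly when the radial projection of that set from $p$ to $S^{n-1}$ is null-homotopic (Hurewicz and Wallman, 1941, Ch. VI). By Hopf's theorem, the radial projection of $T$ therefore has nonzero degree.

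Choose a subtorus $H'\subseteq H$ for which $g\mapsto gy$ is a finite covering $H'\to T$. The map
$$g\longmapsto\frac{gy-p}{\|gy-p\|}$$
on $H'$ has nonzero degree. For $y'\in L$ near $y$, the orbit $Hy'$ misses $p$, and the corresponding map for $y'$ has the same degree. So $Hy'$ separates $p$ from infinity. It is thus a shell with $p\in U(Hy')$, and $y'\in Z$.

*The set $Z$ is closed.* Suppose that $y_k\to y\in L\setminus Z$, where $y_k\in\operatorname{cl}U(T_k)$ and $p\in U(T_k)$. The segment from $y_k$ to $y$ meets $T_k$ at a point $z_k$, and $z_k\to y$. Hence $T_k=Hz_k$ converges to $Hy$ in the Hausdorff metric.

We have $p\notin Hy$, because $Hp\subseteq Z$. A path from $p$ to infinity that avoided $Hy$ would avoid $T_k$ for large $k$, which is impossible. So $Hy$ is a shell with $p\in U(Hy)$. This contradicts $y\notin Z$.

By (C1), $L$ is connected, so $L=Z$. The shells around $p$ are disjoint and therefore nested. There are two cases.

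1. There is no outermost shell around $p$. Then $L$ is open as well as closed, so $L=\mathbb R^n$. The action of $H$ extends to $S^n=\mathbb R^n\cup\{\infty\}$ and fixes $\infty$.

2. There is an outermost shell $T$. Then $L=\operatorname{cl}U(T)$ is a compact retract of $\mathbb R^n$. By Brouwer's theorem, the fixed sets of the maps $\varphi_{2^{-k}}$ in $L$ are nonempty. They are compact and nested, and a common point is an equilibrium. It lies in $U(T)$ and is fixed by $H$. By the openness argument, $U(T)$ also contains shells.

In both cases, $H$ acts on a connected $n$-manifold with a fixed point and an orbit of dimension $n-1$. If an $r$-torus acts continuously and effectively on a connected $n$-manifold with a fixed point, then $2r\le n$ (Borel et al., 1960; Mann and Su, 1963). Applying this to $H$ modulo the kernel of the action gives $2(n-1)\le n$. So $n=2$.

The group $H$ then acts on the sphere $L\cup\{\infty\}$ in the first case, and on the closed disc $L$ in the second. By Kerékjártó's theorem, a compact connected group of homeomorphisms of either space is conjugate to a group of rotations (see Kolev, 2006). Hence there are only two stabilizers, and $\mathcal M$ is finite. ∎

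For part (b), we first choose the frequency modules.

**Lemma 19.** *Let $d\ge2$. Let $S\subset(0,\infty)$ have rank at most $d$ and be closed under multiplication by positive rationals. Let $M\cong\mathbb Z^d$ be a subgroup of $\mathbb R$ whose rational span contains $S$. There are distinct subgroups $\Lambda_1,\Lambda_2,\ldots$ of finite index in $M$ such that, for every positive primitive element $v$ of $M$, the family $\{\Lambda_k+v\mathbb Z\}_k$ is finite if and only if $v\in S$.*

*Proof.* List the positive primitive elements as $v_1,v_2,\dots$. Let $w_1,w_2,\dots$ list those outside $S$, each infinitely often. If there are none, put $w_k=0$.

No $v_j\in S$ is a rational multiple of $w_k$, and $d\ge2$. So there is a nonzero homomorphism $\ell_k:M\to\mathbb Z$ with $\ell_k(w_k)=0$ and with $\ell_k(v_j)\ne0$ for all $v_j\in S$, $j\le k$. Choose increasing primes $p_k$ so large that $\ell_k$ and these finitely many values remain nonzero modulo $p_k$. The kernel $\Lambda_k$ of $\ell_k$ modulo $p_k$ has index $p_k$ in $M$.

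If $v\in S$, then $\Lambda_k+v\mathbb Z=M$ for all large $k$. If $v\notin S$, then $\Lambda_k+v\mathbb Z=\Lambda_k$ for infinitely many $k$. ∎

**Lemma 20.** *Let $Y$ be a closed invariant set of a flow on $\mathbb R^n$. Suppose that (C1) and (C2) hold with $Y$ in place of $L$, and that $\|\varphi_tx-\varphi_tPx\|\to0$ as $t\to\infty$, uniformly on compact sets. Then all trajectories are forward precompact, $Y=L$, and the flow has a toral core. The map $G$ in (C3) can be chosen with values in $\mathbb R^{n+1}$ and with $G\circ\varphi_t=e^{-t}G$.*

*Proof.* By (C2), $Y\subseteq L$, and so all trajectories are forward precompact. For $x\in L$, uniform convergence on $K_x$ gives
$$\operatorname{dist}(x,Y)=\operatorname{dist}(\varphi_t(\varphi_{-t}x),Y)\to0.$$
Thus $L=Y$.

Take continuous functions $h_k\ge0$, with compact supports in $\mathbb R^n\setminus L$, whose positivity sets cover $\mathbb R^n\setminus L$. Put
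$$\rho_k(x)=\int_{-\infty}^\infty e^th_k(\varphi_tx)\,dt.$$
For $x$ in a compact set, the integrand vanishes for all $t$ beyond a common bound. So $\rho_k$ is continuous. Choose $c_k>0$ such that $c_k\rho_k\le2^{-k}$ on the ball of radius $k$, and let $\rho=\sum_kc_k\rho_k$. This function is continuous, vanishes exactly on $L$, and satisfies $\rho\circ\varphi_t=e^{-t}\rho$. Formula (3), with $\rho$ in place of $\rho^s$ and $\hat F(x)=(1,x/(1+\|x\|))$, gives $G$. ∎

From now on, $\eta(t)=e^{-1/t}$ for $t>0$, and $\eta(t)=0$ for $t\le0$.

**Proof of Theorem 12.** (a) By Lemma 17, the flow has a toral core. If some frequency module has rank at least $n-1$, then Lemmas 18 and 16 give the immersion. Otherwise, Lemma 6 shows that Theorem 7 applies with $d=n-2$.

(b) Necessity follows from (a) and Lemma 2. For sufficiency, the set $(0,\infty)$ is realized by $\dot x=-x$.

For $n\le3$, the empty set is realized by $\dot x_1=\sin x_1$ and $\dot x_j=-x_j$, $j\ge2$. Indeed, every sampled system has forward precompact trajectories and a countable infinity of $\omega$-limit sets. By Ristich et al. (2026), such a system on a path connected space has no one-to-one linear immersion. The only remaining sets for $n\le3$ are $S=\mathbb Q_{>0}\,\sigma_0$ with $n=3$, and Example 22 realizes them.

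Let $n\ge4$ and $d=n-2$, and take $M$ and $\Lambda_k$ from Lemma 19. Each $\Lambda_k$ has a basis of arbitrarily small real numbers. To obtain one, apply the Euclidean algorithm to two basis elements, whose ratio is irrational, and then reduce the others modulo one of the results.

Choose open intervals $I_k$ with disjoint closures in $(0,1)$, accumulating only at $0$. Let $b:\mathbb R\to[0,1]$ be smooth and positive exactly on $\bigcup_kI_k$. Take smooth cutoffs $\chi_k$ equal to $1$ on $I_k$, with disjoint supports in $(0,1)$. Choose bases $a_k=(a_{k,1},\dots,a_{k,d})$ of the $\Lambda_k$ with $\|\chi_ka_k\|_{C^k}\le2^{-k}$. Then $a=\sum_k\chi_ka_k$ is smooth and equals $a_k$ on $I_k$.

The torus $\mathbb T^d$ embeds smoothly in $S^{d+1}=S^{n-1}$, with a tubular neighborhood having coordinates $(\theta,s)\in\mathbb T^d\times(-2,2)$. Extend the vector field $W=a(s)\cdot\partial_\theta$ and the function $b(s)$ by zero to $S^{n-1}$. In polar coordinates $x=r\xi$, consider
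$$\dot\xi=W(\xi),\qquad\dot r=-r\,\eta(r-b(\xi)).\tag{6}$$
The corresponding vector field is $rW(\xi)-\eta(r-b(\xi))x$. It is continuous, and smooth away from the origin. Its derivative there is bounded: the first term is homogeneous of degree one, and $\eta(t)$ and $(1+|t|)\eta'(t)$ are bounded. So the vector field is globally Lipschitz.

The value $b(\xi)$ is constant along trajectories. Put
$$Y=\{r\xi:0\le r\le b(\xi)\},\qquad P(r\xi)=\min\{r,b(\xi)\}\,\xi.$$
The set $Y$ is compact, and $P$ is a continuous retraction that commutes with the flow. The distance $\|\varphi_tx-\varphi_tPx\|$ decreases to zero. By Dini's theorem, the convergence is uniform on compact sets, so $Y$ is a global attractor.

The set $Y\setminus\{0\}$ is the disjoint union of the relatively open pieces on which $s\in I_k$. Let $g\in\operatorname{Hom}(M,\mathbb T)$ act on the $k$-th piece by
$$\theta\longmapsto\theta+(g(a_{k,1}),\dots,g(a_{k,d})).$$
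This action preserves $r$, so it extends continuously to the origin. It satisfies (C2). By Lemma 20, the flow has a toral core, and $\mathcal M$ consists of $\{0\}$ and the groups $\Lambda_k$.

We now apply Lemma 16. If $\sigma$ is outside the rational span of $M$, then $(\Lambda_k+\sigma\mathbb Z)\cap M=\Lambda_k$. So $\mathcal M_\sigma$ is infinite and $\sigma\notin\mathcal R$. Every other rate is a positive rational multiple of a positive primitive element of $M$. Lemmas 2 and 19 therefore give $\mathcal R=S$. ∎

**Remark 21.** A locally Lipschitz counterexample with a compact global attractor cannot exist in $\mathbb R^3$. Suppose that such a flow has some $\sigma\in\mathcal R$. By Lemmas 17 and 18, each nonzero module is $\nu\mathbb Z$, where $1/\nu$ is the period of an orbit in the attractor. Periods of a vector field with Lipschitz constant $C$ are at least $2\pi/C$ (Yorke, 1969), so these $\nu$ are bounded. A given group $\nu\mathbb Z+\sigma\mathbb Z$ is either discrete or determines $\nu$ up to sign modulo $\sigma$. Each element of the finite set $\mathcal M_\sigma$ thus comes from finitely many $\nu$. By Theorem 10, the flow has a one-to-one linear immersion.

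## 4. Examples

**Example 22.** Fix $\sigma_0>0$. Let $b\ge0$ be a smooth function that is positive exactly on the intervals $(k,k+\frac12)$, $k\ge1$. Let $a$ be smooth and equal to $k\sigma_0$ on the $k$-th interval. On $\mathbb R\times\mathbb C=\mathbb R^3$, consider
$$\dot s=0,\qquad\dot z=\big(2\pi i\,a(s)-\eta(|z|^2-b(s))\big)z.$$
The set $Y=\{|z|^2\le b(s)\}$ is a string of beads along the $s$-axis, and the $k$-th bead spins with frequency $k\sigma_0$. Let $P$ be the radial retraction onto $Y$ in the $z$-plane. Let the circle $\operatorname{Hom}(\sigma_0\mathbb Z,\mathbb T)$ act on the $k$-th bead with weight $k$. Lemma 20 applies as it did for (6), and
$$\mathcal M=\{k\sigma_0\mathbb Z:k\ge0\}.$$
The set $\mathcal M_{\sigma_0}$ has one element, while $\mathcal M_\sigma$ is infinite when $\sigma/\sigma_0$ is irrational. By Lemmas 2 and 16, $\mathcal R=\mathbb Q_{>0}\,\sigma_0$.

The frequencies in Example 22 are unbounded. The next example shows that fast motion is not needed.

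**Example 23.** Let $\Lambda_k=(2k+1)\mathbb Z+\sqrt2\,\mathbb Z$ for $k\ge1$. Choose $I_k$, $b$, bases $a_k$, and $a=(a^1,a^2)$ as in the proof of Theorem 12. On $\mathbb R\times\mathbb C^2=\mathbb R^5$, write $w_j=|z_j|^2$ and consider the $C^\infty$ system
$$\begin{aligned}\dot s&=\eta(-s)-\eta(s-1),\\ \dot z_j&=\big(2\pi i\,a^j(s)-\eta(w_j-w_{3-j})-\eta(w_j-b(s))\big)z_j,\qquad j=1,2.\end{aligned}$$

The value $b(s)$ is constant along trajectories. For $0\le c\le b(s)$, the set $\{\min(w_1,w_2)=c\}$ is invariant. Hence $\mu=\min\{w_1,w_2,b(s)\}$ is conserved. The $w_j$ are nonincreasing, and the equilibria of their equations are the points with $w_1=w_2\le b(s)$. So both $w_j$ converge to $\mu$.

Let
$$Y=\{0\le s\le1,\ w_1=w_2\le b(s)\}.$$
Let $P$ move $s$ to the nearest point of $[0,1]$ and rescale each $z_j$ to modulus $\sqrt\mu$. With $\Gamma=\mathbb Z+\sqrt2\,\mathbb Z$, Lemma 20 applies as it did for (6). The compact set $Y$ is a global attractor. Since $\mathcal M$ contains every $\Lambda_k$, Lemma 6 shows that the flow has no one-to-one linear immersion.

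Now let $\sigma=2^l$, $l\ge0$, and choose integers $c_k$ with $c_k(2k+1)\equiv1\pmod\sigma$. For $\nu\in\Lambda_k$, let $e_\nu$ be the monomial in $z_1/|z_1|$ and $z_2/|z_2|$ that has frequency $\nu$ when $s\in I_k$. On $Y$, define
$$h_l=\big(s,\ \mu\,e_{\sqrt2},\ \mu\,e_{c_k(2k+1)},\ \mu\,e_{\sigma(2k+1)}\big)$$
where $s\in I_k$ and $\mu>0$, and put $h_l=(s,0,0,0)$ where $\mu=0$. This map is continuous. It is one-to-one because the three frequencies generate $\Lambda_k$.

With $G$ from Lemma 20, the map $\Psi_l=(h_l\circ P,G)$ is one-to-one, takes values in $\mathbb R\times\mathbb C^3\times\mathbb R^6=\mathbb R^{13}$, and satisfies
$$\Psi_l\circ\varphi_{2^{-l}}=e^{2^{-l}B}\,\Psi_l,\qquad B=\operatorname{diag}\big(0,\ 2\pi i\sqrt2,\ 2\pi i,\ 0,\ -I_6\big).$$
The matrix $B$ does not depend on $l$. Halving the sampling period any number of times leaves the same exact linear model available. Only the immersion changes.

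**Example 24.** Let $\alpha_l,\beta_l,\sigma_l$, $l\ge0$, be rationally independent positive numbers. For $k\ge1$, let $\Gamma_k$ be the group generated by all the numbers $\alpha_l+k\sigma_l$ and $\beta_l+k^2\sigma_l$. Let $\mathcal X_k$ be the dense line $\iota(\mathbb R)$ in the compact metrizable group $\operatorname{Hom}(\Gamma_k,\mathbb T)$, with the subspace topology. Let $\mathcal X$ be the disjoint union of the $\mathcal X_k$, with the translation flow.

Each $\mathcal X_k$ is a single trajectory, and it is not compact by Baire's theorem. So (S3) holds vacuously. For every $l$, the map
$$(k,t)\longmapsto\big(k,\ e^{2\pi i(\alpha_l+k\sigma_l)t},\ e^{2\pi i(\beta_l+k^2\sigma_l)t}\big)$$
is a one-to-one linear immersion at rate $\sigma_l$.

Let $F$ be any linear immersion of the flow. Every point is recurrent, so $F(\mathcal X)\subseteq E^0$. On $\mathcal X_k$, each coordinate of $F$ has the form $ce^{2\pi i\nu t}$, where $\nu$ belongs to a finite set independent of $k$. If $c\ne0$, then $\nu\in\Gamma_k$, because a continuous character of a dense subgroup extends to the compact group.

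A finite integer combination $\sum_l(a_l\alpha_l+b_l\beta_l+c_l\sigma_l)$ lies in $\Gamma_k$ only if $c_l=a_lk+b_lk^2$ for all $l$. Hence a nonzero number lies in at most two of the groups $\Gamma_k$. It follows that $F$ is constant on all but finitely many $\mathcal X_k$. Thus Theorem 7 fails without (S2).

## 5. Conclusion

A sampled system can have a one-to-one linear immersion when the underlying flow has none. On locally compact spaces and under (P), this happens exactly when the flow has a toral core and sampling merges infinitely many frequency modules into finitely many. Faster sampling need not reveal the obstruction, but rationally independent rates do. On $\mathbb R^n$, $n\ge2$, and under (P), the optimal number of rates is $n-1$.

We have not determined whether $n-1$ rates also suffice in Corollary 9(b), where (P) is not assumed, or whether the vector fields in Theorem 12(b) can always be chosen smooth when $n\ge4$.

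## References

Borel, A., et al. (1960). *Seminar on Transformation Groups*. Annals of Mathematics Studies 46. Princeton University Press.

Hartman, P. (1964). *Ordinary Differential Equations*. Wiley.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Kolev, B. (2006). Sous-groupes compacts d'homéomorphismes de la sphère. *L'Enseignement Mathématique*, 52, 193–214.

Kvalheim, M.D. and Arathoon, P. (2023). Linearizability of flows by embeddings. arXiv:2305.18288.

Liu, Z., Ozay, N., and Sontag, E.D. (2023). On the non-existence of immersions for systems with multiple omega-limit sets. *IFAC World Congress*.

Liu, Z., Ozay, N., and Sontag, E.D. (2025). Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*. arXiv:2312.17045.

Mann, L.N. and Su, J.C. (1963). Actions of elementary $p$-groups on manifolds. *Transactions of the American Mathematical Society*, 106, 115–126.

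Mostow, G.D. (1957). Equivariant embeddings in Euclidean space. *Annals of Mathematics*, 65, 432–446.

Ristich, E., Sontag, E., and Ozay, N. (2026). On the nonexistence of continuous immersions for discrete-time systems. arXiv:2605.15161.

Sternberg, S. (1957). Local contractions and a theorem of Poincaré. *American Journal of Mathematics*, 79, 809–824.

Yorke, J.A. (1969). Periods of periodic solutions and the Lipschitz constant. *Proceedings of the American Mathematical Society*, 22, 509–512.

Zeng, Z., Yue, Z., Mauroy, A., Gonçalves, J., and Yuan, Y. (2022). A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021.
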